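# DIMENSION-FREE TIGHT APPROXIMATIONS OF EVERY ORDER ON CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbb R^n$ be a convex body and let $f\in W^{k,t}(\Omega)$, $1<t<\infty$. We prove that $f$ coincides, outside a set of volume $C(k,t)\lambda^{-t}\int_\Omega|D^kf|^t$, with a function whose $k$-th derivative is bounded by $\lambda$ on all of $\mathbb R^n$. Derivatives are measured in the Hilbert–Schmidt norm. The constant depends neither on the dimension nor on the body, and the result holds for every log-concave density. If $|D^kf|\le1$ on $\Omega$, then after a fraction $\varepsilon$ of the volume is discarded, $f$ extends to $\mathbb R^n$ with its $k$-th derivative bounded by a power of $\log(1/\varepsilon)$. For $k\ge2$ some such power is necessary. We also obtain a dimension-free interpolation theorem for Sobolev spaces on convex domains, and we combine our approximations with the compensated convex transforms.

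## 1. Introduction

In this paper we study *tight approximations*, that is, smooth functions which coincide with a given function outside a small set. We ask how the size of this set depends on the dimension. The question comes from K. Zhang's work [25, 26] on the compensated convex transforms

$$C^u_{2,\lambda}(f)=\lambda|x|^2-\operatorname{co}(\lambda|x|^2-f),\qquad C^l_{2,\lambda}(f)=\operatorname{co}(f+\lambda|x|^2)-\lambda|x|^2,$$

where co denotes the convex envelope. Let $F(x)=\max\{x\cdot y,\ y\in K\}$ with $K\subset S^{n-1}$ compact. By [26, Theorem 1.1], the upper transform is within $1/\lambda$ of $F$ and has a $2\lambda$-Lipschitz gradient. If $K$ has $m$ points, it differs from $F$ on a fraction at most $C(m,n)/(\lambda R)$ of the ball $B(0,R)$. The first two estimates are free of the dimension, but the volume estimate is not. Moreover, the construction depends on the convexity of $F$ and stops at the class $C^{1,1}$.

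We prove a dimension-free volume estimate for non-convex Sobolev functions, at every order of smoothness and on every convex body. Throughout, tensors carry the Hilbert–Schmidt norm

$$|D^kf|^2=\sum_{i_1,\dots,i_k}|\partial_{i_1}\cdots\partial_{i_k}f|^2 .$$

By a *log-concave measure with domain* $\Omega$ we mean $\mu=e^{-\Psi}1_\Omega\,dx$, where $\Omega\subset\mathbb R^n$ is non-empty, open and convex, and $\Psi:\Omega\to\mathbb R$ is convex. The total mass may be infinite.

**Theorem 1.1.** *Let $k\ge1$ and $1<p\le2$. There is $\alpha=\alpha(k,p)$ with the following property. Let $\mu$ be a log-concave measure with domain $\Omega\subset\mathbb R^n$, and let $f\in W^{k,1}_{loc}(\Omega)$, $2\le q<\infty$ and $\lambda>0$. Then there is $g\in C^{k-1,1}(\mathbb R^n)$ satisfying*

(i) **Smoothness on the whole space**
$$|D^kg|\le q^\alpha\lambda\quad\text{a.e. in }\mathbb R^n .$$

(ii) **Volume estimate**
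$$\mu(\{f\ne g\})\le\int_\Omega\min\left\{\Big(\frac{|D^kf|}\lambda\Big)^p,\Big(\frac{|D^kf|}\lambda\Big)^q\right\}d\mu .\tag{1}$$

In particular, for $1<t<\infty$ and $\lambda>0$ we can find $g$ with

$$|D^kg|\le\lambda,\qquad \mu(\{f\ne g\})\le C(k,t)\lambda^{-t}\int_\Omega|D^kf|^t\,d\mu .\tag{2}$$

Since $g$ is defined on $\mathbb R^n$, this is also an extension theorem, and it has content even when $D^kf$ is bounded. Let $\Lambda_k(\varepsilon)$ be the infimum of the numbers $\Lambda$ with the following property: in every dimension, for every bounded open convex set $\Omega$ and every $f$ with $|D^kf|\le1$ on $\Omega$, there is $g$ with $|D^kg|\le\Lambda$ on $\mathbb R^n$ and $\operatorname{meas}(\{f\neq g\}\cap\Omega)\le\varepsilon\operatorname{meas}(\Omega)$.

**Theorem 1.2.** *For $k\ge2$ there are $c_k,\alpha_k>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$c_k\big(\log(1/\varepsilon)\big)^{1/4}\le\Lambda_k(\varepsilon)\le\big(\log(1/\varepsilon)\big)^{\alpha_k}.$$

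Thus exact extension from convex bodies is impossible with dimension-free bounds in this norm, but the obstruction disappears once a very small part of the body is removed. We derive two further consequences of Theorem 1.1.

**Corollary 1.3.** *Let $\mu$ and $f$ be as in Theorem 1.1, let $1<t<\infty$, and put $\mathcal E(\lambda)=\inf\{\int_\Omega|D^k(f-g)|\,d\mu,\ |D^kg|\le\lambda\text{ on }\mathbb R^n\}$. Then*

$$\frac1{t(t-1)}\int_\Omega|D^kf|^td\mu\le\int_0^\infty\lambda^{t-2}\mathcal E(\lambda)\,d\lambda\le C(k,t)\int_\Omega|D^kf|^td\mu .$$

In the language of [5, Chapter 7], the homogeneous space $\dot W^{k,t}(\mu)$ is the real interpolation space between $\dot W^{k,1}(\mu)$ and the restriction of $\dot W^{k,\infty}(\mathbb R^n)$, uniformly in $n$ and $\mu$. The next result is a non-convex counterpart of the four assertions of [26, Theorem 1.1].

**Corollary 1.4.** *Let $\mu$ be a log-concave measure with domain $\Omega$. Let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz with $f\in W^{2,1}_{loc}(\Omega)$, and let $1<t<\infty$, $\lambda>0$. There is $f_\lambda\in C^{1,1}(\mathbb R^n)$ such that*

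(i) $|f_\lambda-f|\le1/\lambda$ *on $\mathbb R^n$;*

(ii) *$Df_\lambda$ is $14\lambda$-Lipschitz;*

(iii) *$f_\lambda(x)=f(x)$ whenever $Df$ exists and is $\lambda$-Lipschitz in $B(x,1/\lambda)$;*

(iv) $\mu(\{f_\lambda\ne f\})\le C(t)\lambda^{-t}\int_\Omega|D^2f|^td\mu$.

In a fixed dimension, approximations of this type go back to Calderón and Zygmund [8] and Liu [18], and the interpolation theorem is due to DeVore and Scherer [11]. The usual proofs rely on covering lemmas and on Whitney's extension theorem, and their constants grow with $n$. Dimension-free smoothing and extension are available in the class $C^{1,1}$, with the operator norm [2, 10, 17, 24]. Both fail at the next order [19, 24], although Whitney's constant can be made polynomial in $n$ [9]. Sobolev functions on convex subsets of a Gaussian space need not have Sobolev extensions either [6].

The closest earlier result known to us is that of Ambrosio, Bruè and Trevisan [1]. They obtained dimension-free Lipschitz approximations of first-order Sobolev functions on Gaussian spaces and on $RCD(K,\infty)$ spaces, which include log-concave measures. Shaposhnikov [21] reached the class $L\log L$ in the Gaussian case. These results concern $k=1$, where a Lipschitz function can be extended from any subset at no cost. Recent dimension-free decompositions based on obstacle problems [20] truncate a fractional Laplacian rather than the full derivative. To our knowledge Theorem 1.1 is new for every $k\ge2$. We do not treat the endpoint $t=1$, and our $g$ is not claimed to be convex when $f$ is.

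Our proof replaces Whitney cubes by noisy observations of a random point with law $\mu$. This is Eldan's stochastic localization [14], in the form given in [13]. At each noise level we predict $f$ by a polynomial. The prediction errors satisfy a square function estimate in the spirit of Dorronsoro [12], which we derive by the duality argument behind the $H^{-1}$ inequality of Barthe and Klartag [4]. We then build $g$ scale by scale, averaging truncated corrections over those observations which are still reliable. The damping which keeps $D^kg$ bounded is related to Uchiyama's construction [23].

The paper is arranged as follows. Section 2 contains the lemmas on cut-offs and observations, and Section 3 the square function estimate. Theorem 1.1 is proved in Section 4. Section 5 contains the remaining proofs and an example concerning maximum-like functions.

## 2. Smooth cut-offs and Gaussian observations

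We first fix some notation. The letter $c$ denotes positive constants depending only on $k$ and $p$. The letter $C$ denotes constants bounded by $q^{\alpha}$ for some $\alpha=\alpha(k,p)$. Neither depends on the parameters $\theta\in(0,1/2]$, $H\ge2$ and $\omega\in(0,1]$, which will be chosen in Section 4. We put $r_j=\theta^j$ for $j\ge0$.

For a smooth tensor-valued function $u$ define, pointwise,

$$[u]_{N,j}=\Big(\sum_{m=0}^Nr_j^{2(m-k)}|D^mu|^2\Big)^{1/2},\qquad \langle u\rangle_r=\sum_{m\ge0}\frac{r^m}{m!^2}|D^mu|,\qquad\langle u\rangle_r'=\langle u\rangle_r-|u| .$$

Fix a Gevrey function $\eta:\mathbb R\to[0,1]$ with $\eta=1$ on $(-\infty,1]$, $\eta=0$ on $[2,\infty)$ and $|\eta^{(l)}|\le c^{l+1}l!^2$ for all $l$. The function $\zeta(s)=(1-\eta(8s))/s$, with $\zeta(0)=0$, satisfies the same derivative bounds and equals $1/s$ for $s\ge1/4$.

Until the last step of Section 4 we assume that

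$$\mu=e^{-\Psi}dx\ \text{ is a probability measure on }\mathbb R^n,\quad \Psi\in C^\infty,\quad D^2\Psi\ge I,\quad\sup|D^2\Psi|<\infty.\tag{3}$$

The last bound enters no estimate. Let $X$ have law $\mu$, and let $B$ be an independent standard Brownian motion in $\mathbb R^n$. Set

$$Z_s=sX+B_s,\qquad s_j=r_j^{-2}-1,\qquad\mathcal F_j=\sigma(Z_s,\ s\le s_j).$$

Then $\mathcal F_0$ is trivial, and $X=\lim_{s\to\infty} Z_s/s$. By Bayes' formula, the law $\mu_j$ of $X$ given $\mathcal F_j$ has density proportional to $\exp(Z_{s_j}\cdot x-s_j|x|^2/2-\Psi(x))$. The Hessian of its potential is at least $r_j^{-2}I$.

We write $\mathbb E_j$ for expectation given $\mathcal F_j$ and $\mathbb E^x$ for expectation given $X=x$. We also put $\|\xi\|_{t,j}=(\mathbb E_j|\xi|^t)^{1/t}$, $t'=t/(t-1)$ and $t^*=\max\{t,t'\}$. For smooth $u$ with derivatives of polynomial growth, $\Pi_j^Nu$ is the unique random polynomial of degree at most $N$ such that

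$$\int D^m(u-\Pi_j^Nu)\,d\mu_j=0,\qquad0\le m\le N .$$

The construction rests on four lemmas.

**Lemma 2.1.** *The following hold pointwise.*

(i) $\langle u\cdot v\rangle_r\le\langle u\rangle_r\langle v\rangle_r$, *and* $\langle u\rangle'_{sr}\le s\langle u\rangle'_r$ *for* $0<s\le1$.

(ii) $\langle D^ku\rangle_{r/2}\le cr^{-k}\langle u\rangle_r$.

(iii) *If $u$ is scalar and $\langle u\rangle_r\le b$ with $b\ge1$, then $\langle\eta(u)\rangle_{r/(cb)}\le c$ and $\langle\zeta(u)\rangle_{r/(cb)}\le c$.*

**Lemma 2.2.** *Let $j\ge1$, and let $\phi$ be an $\mathcal F_j$-measurable random smooth function whose derivatives are locally bounded, uniformly in the sample point. Then $b(x)=\mathbb E^x\phi(x)$ is smooth, and*

$$[b]_{N,j}(x)\le c\big(\mathbb E^x[\phi]_{N,j}(x)^p\big)^{1/p},\qquad N\le2k+1.$$

*If $\langle\phi\rangle_r\le M$ for a number $M$ and some $r\le r_j$, then $\langle b\rangle_{r/2}\le cM$.*

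**Lemma 2.3.** *There are linear operators $T_j$ on random tensors, which remove one index and commute with bounded $\mathcal F_j$-measurable factors, with the following properties.*

(i) *$T_j(Du(X))=u(X)-\mathbb E_ju(X)$ for every $\mathcal F_j$-measurable smooth tensor field $u$ with derivatives of polynomial growth.*

(ii) *For $1<t<\infty$ and $i\ge j$,*
$$\|T_j\xi\|_{t,j}\le ct^*r_j\|\xi\|_{t,j},\qquad\|T_j(\xi-\mathbb E_i\xi)\|_{t,j}\le ct^*r_j\,\theta^{(i-j)/t^*}\|\xi\|_{t,j}.$$

In particular we have the Poincaré inequality

$$\|u(X)-\mathbb E_ju(X)\|_{t,j}\le ct^*r_j\|Du(X)\|_{t,j}.\tag{4}$$

**Lemma 2.4.** *Let $P$ be an $\mathcal F_j$-measurable polynomial of degree at most $2k$. Write $[P]=[P]_{2k,j}$ and $\nu=\mathbb E_j[P](X)$.*

(i) $\|[P](X)\|_{2q,j}\le C\nu$.

(ii) *For any event $\mathcal B$, we have $\nu\le c\,\mathbb E_j\big(1_{\mathcal B}[P](X)\big)$ wherever $\mathbb E_j1_{\mathcal B}\ge1/2$.*

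(iii) *The truncation $\hat P=P\,\eta([P]^2/H^2)$ satisfies, on all of $\mathbb R^n$,*
$$\langle\hat P\rangle_{r_j/c}\le cr_j^k\min\{[P],H\},\qquad[\hat P-P]_{k,j}\le c[P]^2/H .$$

*Proof of Lemma 2.1.* Item (i) follows from the Leibniz rule, since the Hilbert–Schmidt norm is submultiplicative under products and contractions. Item (ii) follows from $2^{-m}(m+k)!^2/m!^2\le c$.

For (iii) we use Faà di Bruno's formula and the inequality $l!\,m_1!\cdots m_l!\le m!$, valid when $m_i\ge1$ and $\sum m_i=m$. They give

$$\langle\eta(u)\rangle_\rho\le\sum_{l\ge0}\frac{\sup|\eta^{(l)}|}{l!^2}\big(\langle u\rangle'_\rho\big)^l .$$

By (i), the right side is bounded by a convergent geometric series when $\rho=r/(cb)$. The same argument applies to $\zeta$. □

*Proof of Lemma 2.2.* Let $G$ be a standard Gaussian vector, and let $v_i$ be the $i$-th Hermite component of a bounded Hilbert space valued function $v$. Hypercontractivity [16, Chapter 5] gives $\|v_i\|_2^2\le\|v\|_p\|v_i\|_{p'}\le(p-1)^{-i/2}\|v\|_p\|v_i\|_2$. Hence

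$$\big|D_z^i\,\mathbb Ev(z+G)\big|_{z=0}=\sqrt{i!}\,\|v_i\|_2\le c^i\sqrt{i!}\,\|v\|_p .$$

Given $X=z$, the vector $Z_{s_j}$ has the law of $s_jz+\sqrt{s_j}G$. The law of the earlier path given $Z_{s_j}$ does not depend on $z$. We apply the last estimate to $\mathbb E^zD^l\phi(x)$ and use $\sqrt{s_j}\le r_j^{-1}$. Differentiating on the diagonal $z=x$, we get

$$|D^mb(x)|\le\sum_{i=0}^m\binom mi c^i\sqrt{i!}\;r_j^{-i}\big(\mathbb E^x|D^{m-i}\phi(x)|^p\big)^{1/p}.$$

This proves the first claim. It also gives $\langle b\rangle_{r/2}\le\sum_ic^i\,i!^{-3/2}\sum_l2^{-l}M$, which is the second. □

*Proof of Lemma 2.3.* We work conditionally on $\mathcal F_j$ and write $r=r_j$. Let $L$ be the generator of the Dirichlet form $\int|Du|^2d\mu_j$. The Bismut formula [15], together with Hölder's and Burkholder's inequalities, gives the first of the standard estimates

$$|De^{sL}\phi|\le c\sqrt{t'/s}\,\big(e^{sL}|\phi|^t\big)^{1/t},\qquad|De^{sL}\phi|\le e^{-s/r^2}e^{sL}|D\phi|$$

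for scalar $\phi$. The second is the Bakry–Émery estimate [3]. Therefore

$$V\phi=\int_0^\infty De^{sL}\phi\,ds=D(-L)^{-1}\Big(\phi-\int\phi\,d\mu_j\Big)$$

has norm at most $c\sqrt{t'}\,r$ on $L^t(\mu_j)$.

For tensor-valued $\phi$, apply this to the inner product of $\phi$ with an independent standard Gaussian tensor, and average. The bound becomes $c\sqrt{tt'}\,r\le ct^*r$. Bochner's identity and log-concavity also give

$$\|DV\phi\|_{L^2(\mu_j)}\le\|\phi\|_{L^2(\mu_j)}.\tag{5}$$

Let $T_j\xi$ be the function of $X$ defined by duality:

$$\mathbb E_j\big(\phi(X)\cdot T_j\xi\big)=\mathbb E_j\big(V\phi(X)\cdot\xi\big).$$

Integration by parts gives (i), and the bound on $V$ gives the first inequality in (ii).

The Brascamp–Lieb inequality for $\mu_i$ and (5) give $\|(I-\mathbb E_i)V\phi(X)\|_{2,j}\le r_i\|\phi(X)\|_{2,j}$. So $T_j(I-\mathbb E_i)$ has norm at most $r_i$ on the conditional $L^2$ space. We interpolate this with the first inequality in (ii), taken at the exponent $2t$ if $t>2$ and at $(2t')'$ if $t<2$. The weight of $L^2$ in the interpolation is $1/(t^*-1)\ge1/t^*$, and the second inequality follows. □

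*Proof of Lemma 2.4.* By (4),

$$\|D^mP(X)\|_{2q,j}\le|\mathbb E_jD^mP(X)|+Cr_j\|D^{m+1}P(X)\|_{2q,j}.$$

Downward induction on $m$ gives (i).

For (ii) we may assume $P\ne0$. Then $[P]>0$ everywhere and $|D\log[P]|\le1/r_j$. Gaussian concentration for $\mu_j$ [3, Chapter 5] gives $\nu\,\mathbb E_j([P](X)^{-1})\le e$. By the Cauchy–Schwarz inequality,

$$1/4\le\mathbb E_j\big(1_{\mathcal B}[P](X)\big)\,\mathbb E_j\big([P](X)^{-1}\big),$$

and (ii) follows.

For (iii), note that $\langle r_j^{m-k}D^mP\rangle_{r_j}\le c[P]$ for every $m\le2k$. Thus $\langle[P]^2/H^2\rangle_{r_j}\le c$ at points where $[P]^2\le2H^2$, and Lemma 2.1 gives the first bound there. Near all other points $\hat P$ vanishes. The second bound follows from the first, because $\hat P-P$ vanishes to infinite order where $[P]\le H$. □

## 3. Polynomial predictions

Let $\xi$ be a function of $X$ with values in tensors with $k$ indices. Put $M_j=\mathbb E_j\xi$, $M_{-1}=M_0$ and $m_j(x)=\mathbb E^xM_j$. Define

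$$e_j[\xi]=\sum_{m=1}^kr_j^{-m}\big|T_j^m(\xi-M_j)\big|+|M_j-m_j(X)|+|M_j-M_{j-1}| .$$

When $\xi=D^kf(X)$, Lemma 2.3(i) shows that $T_j^m(\xi-M_j)=D^{k-m}(f-\Pi_j^kf)(X)$. So $e_j$ measures the error made in predicting $f$ by the polynomial $\Pi_j^kf$.

**Proposition 3.1.** *We have*

$$\Big\|\Big(\sum_je_j[\xi]^q\Big)^{1/q}+\sup_j|M_j|\Big\|_t\le C\|\xi\|_t\qquad\text{for }t=p\text{ and for }t=q .$$

*Proof.* Doob's inequality handles the supremum. Let $\mathsf d_i=\mathbb E_{i+1}-\mathbb E_i$. Interpolation between $L^2$ and $L^\infty$, and Burkholder's inequality [7], give respectively

$$\Big(\sum_i\|\mathsf d_i\xi\|_q^q\Big)^{1/q}\le c\|\xi\|_q,\qquad\Big\|\Big(\sum_i|\mathsf d_i\xi|^2\Big)^{1/2}\Big\|_p\le c\|\xi\|_p .\tag{6}$$

This handles the last term of $e_j$. If $t=p=2$, the argument below for $t=q$ applies with $q=2$. So for $t=p$ we assume $p<2$, and we estimate the larger $\ell^2$ norm.

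*The middle term.* Let $\mathcal H_j=\sigma(X,Z_s,\ s\ge s_j)$ and $Q_j=\mathbb E(\cdot\,|\mathcal H_j)-\mathbb E(\cdot\,|X)$. Since $M_j$ is a function of $Z_{s_j}$,

$$M_j-m_j(X)=Q_jM_j=\sum_{l=0}^{j-1}Q_j\mathbb E_{j-l}\,\mathsf d_{j-l-1}\xi .$$

Given $X$, the vectors $Z_{s_{j-l}}$ and $Z_{s_j}$ are Gaussian with correlation $\sqrt{s_{j-l}/s_j}\le\theta^l$. By the Markov property and Mehler's formula, $Q_j\mathbb E_{j-l}$ has norm at most $\theta^l$ on $L^2$. On $L^\infty$ its norm is at most 2, so on $L^q$ it is at most $c\theta^{l/q}$. Summation over $l$ and (6) give the estimate for $t=q$.

By Stein's inequality for monotone sequences of conditional expectations [22, Chapter IV], the map $(\xi_j)\mapsto(Q_j\mathbb E_{j-l}\xi_j)$ is bounded on $L^u(\ell^2)$ for $u=(1+p)/2$, uniformly in $l$. Interpolation with $L^2(\ell^2)$ shows that its norm on $L^p(\ell^2)$ decays geometrically in $l$. The estimate for $t=p$ now follows from (6).

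*The first term.* Fix $m$ and write

$$r_j^{-m}T_j^m(\xi-M_j)=\sum_{l\ge0}R_{j,l}\,\mathsf d_{j+l}\xi,\qquad R_{j,l}=r_j^{-m}T_j^m(I-\mathbb E_{j+l}).$$

By Lemma 2.3, $R_{j,l}$ has norm at most $C\theta^{l/q}$ on $L^q$. With (6), this settles the case $t=q$.

Let $t=p<2$ and $u=(1+p)/2$. The norms of $R_{j,l}$ on $L^2$ and $L^u$ are at most $\beta_l=c\theta^{l/u'}$. Fix $l$ and let $j$ run through one residue class modulo $l+1$. Put

$$d_j=\mathsf d_{j+l}\xi,\qquad \Sigma^2=\sum_j|d_j|^2,\qquad W^2=\beta_l^{-2}\sum_j|R_{j,l}d_j|^2 .$$

For $s>0$, the event $\mathcal I_j=\{\sum_{i<j}|d_i|^2\le s^2\}$, with $i$ in the same class, belongs to $\mathcal F_j$. Hence its indicator commutes with $R_{j,l}$. All the $\mathcal I_j$ hold when $\Sigma\le s$.

Split $1_{\mathcal I_j}d_j$ according to whether $|d_j|\le s$ or $|d_j|>s$. The squares of the first parts sum to at most $2\min\{\Sigma,s\}^2$, and at most one of the second parts is non-zero. Chebyshev's inequality in $L^2$ and in $L^u$ gives

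$$\mathbb P(W>s)\le\mathbb P(\Sigma>s)+cs^{-2}\,\mathbb E\min\{\Sigma,s\}^2+cs^{-u}\,\mathbb E\big(\Sigma^u1_{\{\Sigma>s\}}\big).$$

Since $u<p<2$, integration against $s^{p-1}ds$ yields $\|W\|_p\le c\|\Sigma\|_p\le c\|\xi\|_p$. Finally we sum over the classes and over $l$, using $\sum_l(l+1)\beta_l\le c$. □

## 4. Construction of the tight approximation

Assume (3), and let $f\in C_c^\infty(\mathbb R^n)$. We use the notation of Section 3 with $\xi=D^kf(X)$, and we put $\pi_j=\Pi_j^kf$, so that $D^k\pi_j=M_j$. Define

$$S=\Big(\sum_je_j^q\Big)^{1/q}+\sup_j|M_j|,\qquad\bar S(x)=(\mathbb E^xS^p)^{1/p},$$

$$\delta=\mathbb E\min\{1,S/\omega\}^q+\int\min\{1,\bar S/\omega\}^q\,d\mu .$$

**Proposition 4.1.** *The parameters $\theta,H,\omega$ can be chosen, depending only on $k,p,q$ and with $\theta^{-1},H,\omega^{-1}\le C$, so that there is $g\in C^{k-1,1}(\mathbb R^n)$ with*

$$|D^kg|\le C,\qquad\mu(\{f\ne g\})\le22\,\delta .$$

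*Proof.* We may assume $\delta<1$. Let $\mathcal G=\{S\le\omega\}$, $G=\{x,\ \bar S(x)\le\omega\}$ and $\bar e_j(x)=(\mathbb E^xe_j^p)^{1/p}$. For sequences of random variables write $\|w\|=(\sum_j\mathbb E|w_j|^q)^{1/q}$, where functions on $\mathbb R^n$ are evaluated at $X$. Minkowski's inequality gives $(\sum_j\bar e_j^q)^{1/q}\le\bar S$. Hence

$$\mathbb P(\mathcal G^c)+\mu(G^c)\le\delta,\qquad\|1_{\mathcal G}e\|\le\omega\delta^{1/q},\qquad\|1_G\bar e\|\le\omega\delta^{1/q}.\tag{7}$$

Also $|M_0|\le1$, and $|m_j|\le1$ on $G$.

Let $\tau_{j,x}$ be the polynomial of degree at most $k$ whose derivatives of order less than $k$ at $x$ are those of $f$, and whose $k$-th derivative is $m_j(x)$. By the definition of $e_j$,

$$[\tau_{j,X}-\pi_j]_{k,j}(X)\le e_j,\qquad[\tau_{j,X}-\tau_{j-1,X}]_{k,j}(X)\le e_j+e_{j-1}.\tag{8}$$

*Step 1. The recursion.* We define smooth functions $F_j$, decreasing events $\mathcal A_j\in\mathcal F_j$ and decreasing sets $U_j\subset\mathbb R^n$. The event $\mathcal A_j$ says that the observation is still in use, and $U_j$ is the set on which $F_j$ still follows $f$.

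Let $F_0=\pi_0$, $U_0=G$ and $a_0=1$, and let $\mathcal A_0$ be the sure event. For $j\ge1$ put

$$P_j=\pi_j-\Pi_j^{2k}F_{j-1},\qquad\nu_j=\mathbb E_j[P_j]_{2k,j}(X),$$

$$\mathcal A_j'=\mathcal A_{j-1}\cap\big\{\mathbb P(\mathcal G\cap\{X\in U_{j-1}\}\,|\,\mathcal F_j)\ge1/2\big\},\qquad\mathcal A_j=\mathcal A_j'\cap\{\nu_j\le1\}.$$

With $\hat P_j$ as in Lemma 2.4, define

$$a_j(x)=\mathbb E^x1_{\mathcal A_j},\qquad b_j(x)=\mathbb E^x\big(1_{\mathcal A_j}\hat P_j(x)\big),\qquad\chi_j=\eta\big(|D^kF_{j-1}|^2/H^2\big),$$

$$h_j=\chi_j\,\zeta(a_j)\,b_j,\qquad F_j=F_{j-1}+h_j,$$

$$U_j=U_{j-1}\cap\{a_j\ge1/4\}\cap\{|D^kF_{j-1}|\le H\}.$$

*Step 2. Bounds on the whole space.* Suppose that

$$\langle D^kF_{j-1}\rangle'_{r_j}\le H\quad\text{on }\mathbb R^n.\tag{9}$$

This holds for $j=1$, since $D^kF_0$ is constant.

Where $|D^kF_{j-1}|^2\le2H^2$, Lemma 2.1 and (9) give $\langle\chi_j\rangle_{r_j/c}\le c$. Near all other points $\chi_j=0$. Lemmas 2.2 and 2.4(iii) give $\langle a_j\rangle_{r_j/2}\le c$ and $\langle b_j\rangle_{r_j/c}\le cHr_j^k$. So, by Lemma 2.1, there is $c_1=c_1(k,p)$ such that

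$$\langle\chi_j\zeta(a_j)\rangle_{r_j/c_1}\le c_1,\qquad\langle h_j\rangle_{r_j/c_1}\le c_1Hr_j^k .\tag{10}$$

Conversely, if (10) holds for all indices up to $j$ and $\theta\le1/(2c_1)$, then Lemma 2.1 gives

$$\langle D^kF_j\rangle'_{r_{j+1}}\le\sum_{i=1}^j2c_1\theta^{j+1-i}\langle D^kh_i\rangle_{r_i/(2c_1)}\le c\,\theta H .$$

Thus (9) and (10) hold for every $j$, provided $\theta\le\theta_0(k,p)$. Note that $\theta_0$ does not depend on $H$.

By (10), $|D^kh_j|\le cH$ everywhere. Moreover, $h_j$ vanishes near every point where $|D^kF_{j-1}|>\sqrt2H$. Induction gives $|D^kF_j|\le\sqrt2H+cH$ for all $j$. Since $|h_j|\le cHr_j^k$, the functions $F_j$ converge uniformly to a function $g$ with

$$|D^kg|\le cH\quad\text{a.e. in }\mathbb R^n .\tag{11}$$

*Step 3. The size of the corrections.* Define

$$n_j=1_{\mathcal A_j'}\min\{1,\nu_j\},\qquad y_j=[F_{j-1}-\Pi_j^{2k}F_{j-1}]_{2k,j}(X)\qquad(j\ge1),$$

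$$u_j(x)=1_{U_j}(x)\,[\tau_{j,x}-F_j]_{k,j}(x)\qquad(j\ge0).$$

In this step all sequence norms are restricted to $j\le J$, so that $\|n\|<\infty$.

By (10) and Lemmas 2.2 and 2.4, $\|[h_j]_{2k+1,j}\|_q\le C\|n_j\|_q$. Since $F_0$ has degree at most $k$, for $k<m\le2k+1$ we have

$$r_j^{m-k}\|D^mF_{j-1}\|_q\le C\sum_{1\le i<j}\theta^{(m-k)(j-i)}\|n_i\|_q .$$

Young's inequality gives the first estimate below. The second follows from the first, with $m=2k+1$, by repeated use of (4):

$$\big\|(r_j^{m-k}D^mF_{j-1})_j\big\|\le C\theta^{m-k}\|n\|,\qquad\|y\|\le C\theta^{k+1}\|n\| .\tag{12}$$

Next we estimate $u_j$. By (8), $u_0\le1_G\bar e_0$. Fix $j\ge1$ and $x\in U_j$, and let $Q$ be the Taylor polynomial of degree $k$ of $\tau_{j,x}-F_{j-1}$ at $x$. The function $\chi_j\zeta(a_j)a_j-1$ vanishes to infinite order at $x$. Hence $h_j-Q$ has the same derivatives at $x$ as $\chi_j\zeta(a_j)(b_j-a_jQ)$.

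We apply Lemma 2.2 to $\phi=1_{\mathcal A_j}(\hat P_j-Q)$ and use (10). This gives

$$u_j(x)=[h_j-Q]_{k,j}(x)\le c\Big(\mathbb E^x\big(1_{\mathcal A_j}[\hat P_j-Q]_{k,j}(x)^p\big)\Big)^{1/p}.$$

Up to order $k$ at $x$ we have

$$P_j-Q=(\pi_j-\tau_{j,x})+(F_{j-1}-\Pi_j^{2k}F_{j-1}).$$

Thus (8) and Lemma 2.4(iii) give, when $X=x$,

$$[\hat P_j-Q]_{k,j}(X)\le e_j+y_j+cH^{-1}[P_j]_{2k,j}(X)^2 .$$

Since $\nu_j\le1$ on $\mathcal A_j$, Lemma 2.4(i) gives $\|1_{\mathcal A_j}[P_j]_{2k,j}(X)^2\|_q\le C\|n_j\|_q$. Using (7), (12) and $p\le q$, we obtain

$$\|u\|\le c\,\omega\delta^{1/q}+C(\theta^{k+1}+H^{-1})\|n\| .\tag{13}$$

We now estimate $n$ in terms of $u$. Decompose

$$P_j=(\pi_j-\tau_{j,X})+(\tau_{j,X}-\tau_{j-1,X})+(\tau_{j-1,X}-F_{j-1})+(F_{j-1}-\Pi_j^{2k}F_{j-1}).$$

If $X\in U_{j-1}$, then by (8)

$$[P_j]_{2k,j}(X)\le2e_j+e_{j-1}+\theta^{-k}u_{j-1}(X)+\sum_{m=k+1}^{2k}r_j^{m-k}|D^mF_{j-1}(X)|+y_j .$$

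On $\mathcal A_j'$ we can apply Lemma 2.4(ii) with $\mathcal B=\mathcal G\cap\{X\in U_{j-1}\}$. With (7) and (12), this yields

$$\|n\|\le c\,\omega\delta^{1/q}+c\,\theta^{-k}\|u\|+C\theta\|n\| .$$

Substituting (13), we arrive at

$$\|n\|\le c\,\theta^{-k}\omega\delta^{1/q}+C\big(\theta+\theta^{-k}H^{-1}\big)\|n\| .$$

We choose first $\theta\le\theta_0$ and then $H$, so that the last coefficient is at most $1/2$. We then choose $\omega$ so that this inequality and (13) give

$$\|n\|^q\le\delta,\qquad\|u\|^q\le\delta .\tag{14}$$

These choices can be made with $\theta^{-1},H,\omega^{-1}$ bounded by a power of $q$, and they do not depend on $J$. Letting $J\to\infty$, we get (14) for the full sequences.

*Step 4. The exceptional set.* Let

$$N_1=G^c\cup\bigcup_j\big(U_j\cap\{|D^kF_j|>H\}\big),\qquad N_2=\{\inf_ja_j<1/4\}.$$

On $U_j$ we have $|D^kF_j|\le|m_j|+u_j\le1+u_j$. Since $H\ge2$, (7) and (14) give

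$$\mathbb P(\mathcal G^c)+\mu(N_1)\le2\delta .$$

The functions $a_j$ decrease with $j$. Therefore $x\notin N_1$ and $x\notin U_j$ together imply $a_j(x)<1/4$.

Let $\beta=\mathbb P(\bigcup_j\mathcal A_j^c)$. Conditioning on $X$ shows that $\frac34\mu(N_2)\le\beta$. To bound $\beta$, we consider the two ways in which an observation can be abandoned.

First, $n_j=1$ on $\mathcal A_j'\setminus\mathcal A_j$. So these events have total probability at most $\delta$.

Second, the events $\mathcal A_{j-1}\setminus\mathcal A_j'$ are disjoint and $\mathcal F_j$-measurable. On the $j$-th of them, $\mathcal G^c\cup\{X\notin U_{j-1}\}$ has conditional probability greater than $1/2$. Their total probability is therefore at most

$$2\Big(\mathbb P(\mathcal G^c)+\mu(N_1)+\mathbb P\Big(\bigcup_i\big(\mathcal A_i\cap\{a_i(X)<1/4\}\big)\Big)\Big).$$

For $x\in N_2$, let $i(x)$ be the first index with $a_i(x)<1/4$. Given $X=x$, the last union is $\mathcal A_{i(x)}$, whose conditional probability is less than $1/4$. For $x\notin N_2$ the union is empty. Hence its probability is at most $\mu(N_2)/4$, and

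$$\tfrac34\mu(N_2)\le\beta\le5\delta+\tfrac12\mu(N_2).$$

Thus $\mu(N_2)\le20\delta$.

Outside $N_1\cup N_2$, every point belongs to all the sets $U_j$. There $|f-F_j|\le r_j^ku_j$, which tends to zero almost everywhere by (14). So $f=g$ almost everywhere outside a set of measure at most $22\delta$. Together with (11), this proves the proposition. □

*Proof of Theorem 1.1.* By homogeneity let $\lambda=1$. Put $\psi(s)=\min\{s^p,s^q\}$ and $\mathcal J=\int\psi(|D^kf|)\,d\mu$. We may assume $\mathcal J<\mu(\Omega)$, since otherwise $g=0$ will do.

Suppose first that (3) holds and $f\in C_c^\infty(\mathbb R^n)$. We apply Proposition 4.1 to $f/\Lambda$, with $\Lambda$ to be chosen. Split $D^kf(X)=\xi_1+\xi_2$, where $\xi_1$ is the part on which $|D^kf|>1$. Then $\|\xi_1\|_p^p+\|\xi_2\|_q^q=\mathcal J$.

The quantity $S$ is sublinear in $\xi$. So $S\le S_1+S_2$, where by Proposition 3.1

$$\|S_1\|_p\le C\|\xi_1\|_p/\Lambda,\qquad\|S_2\|_q\le C\|\xi_2\|_q/\Lambda .$$

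The corresponding decomposition of $\bar S$ satisfies the same bounds. Moreover,

$$\min\{1,S/\omega\}^q\le(2S_1/\omega)^p+(2S_2/\omega)^q ,$$

and likewise for $\bar S$. Taking $\Lambda$ to be a large multiple of $C/\omega$, we obtain $22\delta\le\mathcal J$. This proves the theorem in the present case. By dilation and by multiplication of $\mu$ by a constant, the same conclusion holds for smooth finite measures with $\kappa I\le D^2\Psi\le\kappa^{-1}I$ for some $\kappa>0$.

In the general case, let $\varphi$ be the density of $\mu$, and exhaust $\Omega$ by compact convex sets $\Omega_i$. Since $\mathcal J<\infty$, we have $f\in W^{k,p}_{loc}(\Omega)$. Mollification gives $f_i\in C_c^\infty(\mathbb R^n)$ such that $f_i\to f$ almost everywhere in $\Omega$ and

$$\int_{\Omega_i}\psi(|D^kf_i|)\,d\mu\le\mathcal J+1/i .$$

Let $\varphi_i$ be $e^{-|x|^2/i}$ times the convolution of $\varphi1_{\Omega_i}$ with a Gaussian of small variance. By Prékopa's theorem the convolution is log-concave, and the Hessian of its negative logarithm is bounded above by the inverse variance. So $\varphi_i$ is a density of the kind just treated. If the variances decrease fast enough, then $\varphi_i\to\varphi$ locally uniformly in $\Omega$ and $\int\psi(|D^kf_i|)\varphi_i\,dx\le\mathcal J+2/i$. We obtain $g_i$ with

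$$|D^kg_i|\le q^\alpha,\qquad\int_{\{f_i\ne g_i\}}\varphi_i\,dx\le\mathcal J+2/i .$$

Fix a compact subset of $\Omega$ of $\mu$-measure greater than $\mathcal J$. For large $i$, the functions $g_i$ are uniformly bounded on subsets of it whose volumes are bounded below. The same is then true of their Taylor polynomials of degree $k-1$ at the origin. It follows that these polynomials have bounded coefficients. Thus a subsequence of $g_i$ converges locally uniformly to some $g$ with $|D^kg|\le q^\alpha$. At almost every point where $f\ne g$, we have $f_i\ne g_i$ for all large $i$ in this subsequence. Fatou's lemma gives (1). □

## 5. Extension from convex bodies and compensated convex transforms

We use below the standard fact that the weak derivatives of two Sobolev functions agree almost everywhere on the set where the functions agree.

*Proof of Theorem 1.2.* For the upper bound, apply Theorem 1.1 to the uniform probability measure on $\Omega$, with $p=2$, $\lambda=e$ and $q=\log(1/\varepsilon)$. The right side of (1) is at most $e^{-q}=\varepsilon$.

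For the lower bound, let $n$ be the largest integer with $\varepsilon\le4^{-n}$. Let $B_\rho$ denote the ball of radius $\rho$ about the origin in $\mathbb R^n$, and put

$$\Omega=B_1\times(-n^{-1/2},n^{-1/2}),\qquad f(x,z)=\frac{z^{k-1}|x|^2}{2(k-1)!}.$$

On $\Omega$ we have $|D^kf|^2=k|x|^2+\binom k2nz^2\le k^2$. Suppose that $|D^kg|\le\Lambda$ on $\mathbb R^{n+1}$, and that $g=f$ outside a fraction $\varepsilon$ of $\Omega$. It suffices to show that $\Lambda\ge cn^{1/4}$ for large $n$.

Put $v=\partial_z^{k-2}g$, so that $|D^2v|\le\Lambda$. By Fubini's theorem there is $z_0$ such that

$$w(x)=\partial_zv(x,z_0)-|x|^2/2$$

vanishes outside a fraction $\varepsilon$ of $B_1$. The function $w$ is $(\Lambda+1)$-Lipschitz on $B_1$, so $|w|\le2(\Lambda+1)$ there. Hence the means of $|w|$ over $B_1$ and over $B_{1/2}$ are at most $2(\Lambda+1)2^{-n}$.

Let $s=n^{-1/4}$ and $h(x)=(v(x,z_0+s)-v(x,z_0))/s$. Then

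$$\big|h-|x|^2/2-w\big|\le\Lambda s/2,\qquad\Delta h\le2\sqrt n\,\Lambda/s .$$

The second inequality says that $h-\Lambda n^{-1/4}|x|^2$ is superharmonic. Its mean over $B_1$ is therefore at most its mean over $B_{1/2}$. The two means of $|x|^2$ differ by $3n/(4(n+2))$, which lies in $[1/2,1]$ for $n\ge4$. Consequently

$$\tfrac14\le2\Lambda n^{-1/4}+4(\Lambda+1)2^{-n},$$

and the lower bound follows. □

*Proof of Corollary 1.3.* The lower bound follows by integrating $\mathcal E(\lambda)\ge\int(|D^kf|-\lambda)_+\,d\mu$.

For the upper bound, choose $1<p\le2\le q$ with $p<t<q$. Let $\mathcal J(\lambda)$ be the right side of (1), and let $g$ be given by Theorem 1.1. Then

$$\mathcal E(q^\alpha\lambda)\le\int_{\{f\ne g\}}\big(|D^kf|+q^\alpha\lambda\big)\,d\mu\le(2+q^\alpha)\,\lambda\,\mathcal J(\lambda).$$

It remains to observe that

$$\int_0^\infty\lambda^{t-1}\mathcal J(\lambda)\,d\lambda=\Big(\frac1{t-p}+\frac1{q-t}\Big)\int_\Omega|D^kf|^t\,d\mu .\qquad\square$$

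The next proof uses the convex envelope method for $C^{1,1}$ extension from [2].

*Proof of Corollary 1.4.* Take $g$ as in (2), with $k=2$. Let $E$ consist of the points described in (iii), together with the points where $f$ is differentiable, $f=g$ and $Df=Dg$. Then $E$ contains almost all of $\{f=g\}$.

Let $\ell_x$ be the affine function tangent to $f$ at $x\in E$. For $x,y\in E$ we have

$$|Df(x)-Df(y)|\le2\lambda|x-y|,\qquad|f(y)-\ell_x(y)|\le2\lambda|x-y|^2 .$$

If $|x-y|\ge1/\lambda$, this holds because $f$ is 1-Lipschitz. Otherwise it follows from Taylor's formula, applied to $f$ if one of the points is as in (iii), and to $g$ if neither is. With $\Lambda=7\lambda$, we deduce that

$$\ell_x(z)-\Lambda|z-x|^2\le\ell_y(z)+\Lambda|z-y|^2,\qquad x,y\in E,\ z\in\mathbb R^n.\tag{15}$$

Consider the paraboloids

$$\ell_x\pm\Lambda|\cdot-x|^2\quad(x\in E),\qquad f(w)\pm\big(1/\lambda+\Lambda|\cdot-w|^2\big)\quad(w\in\mathbb R^n).$$

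Let $u$ be the infimum of those with the plus sign, and $v$ the supremum of those with the minus sign. The upper paraboloids of the first kind lie above $f-1/\Lambda$, and those of the second kind lie above $f+1/\Lambda$. Symmetric bounds hold for the lower paraboloids. With (15), this gives

$$f-1/\lambda\le v\le u\le f+1/\lambda,\qquad u=v=f\ \text{ on }E .$$

Set $f_\lambda=C^l_{2,\Lambda}(u)$. Since $v+\Lambda|\cdot|^2$ is convex, we have $v\le f_\lambda\le u$. This proves (i), (iii) and (iv).

The second differences of $u+\Lambda|\cdot|^2$ with step $h$ are at most $4\Lambda|h|^2$. The convex envelope inherits this bound, as one sees by translating all the points of a convex combination by $\pm h$. Hence the second differences of $f_\lambda$ are at most $2\Lambda|h|^2$ in absolute value, which is (ii). □

We end by returning to the functions which motivated the problem. Their second derivatives are measures, so we apply the upper transform before using Theorem 1.1.

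**Example 5.1.** Let $K\subset S^{n-1}$ be compact, and let $F(x)=\max\{x\cdot y,\ y\in K\}$ and $F_\lambda=C^u_{2,\lambda}(F)$. Let $\Omega$ be a convex body with surface area $\sigma$. By [26, Theorem 1.1 and Lemma 2.2], $DF_\lambda=2\lambda P$, where $P$ is the projection onto the convex hull of $K/(2\lambda)$. Thus $|DF_\lambda|\le1$ and $0\le D^2F_\lambda\le2\lambda I$.

If $F_\lambda(x)\ne F(x)$, then $P(x)$ is not an extreme point of this hull. So there is a unit vector $e$ with $P(x+se)=P(x)+se$ for small $|s|$. Hence $\Delta F_\lambda\ge2\lambda$ almost everywhere on $\{F_\lambda\neq F\}$. The divergence theorem gives $\int_\Omega\Delta F_\lambda\le\sigma$, and therefore

$$\operatorname{meas}(\{F_\lambda\ne F\}\cap\Omega)\le\frac\sigma{2\lambda},\qquad\int_\Omega|D^2F_\lambda|^2\,dx\le2\lambda\sigma .$$

The Hilbert–Schmidt norm of $D^2F_\lambda$ can be as large as $2\lambda\sqrt n$. Applying (2) to $F_\lambda$ with $k=t=2$ removes this factor. We obtain $g$ with $|D^2g|\le\lambda$ on $\mathbb R^n$ and

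$$\operatorname{meas}(\{g\ne F\}\cap\Omega)\le c\,\sigma/\lambda,$$

where $c$ is an absolute constant, independent of $n$, $K$ and $\Omega$.
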